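\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{sat}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pk}[1]{\boldsymbol{P}\{#1\}}
\newcommand{\E}[1]{\boldsymbol{E}\{#1\}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oH}{\overline{H}}
\newcommand{\ve}{\varepsilon}
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\Large Dimension-Free Asymptotics of the Norm of\\[2mm]
Elliptical Random Vectors with Regular Gumbel-Type Radius}\\[5mm]
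Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Let $\X=RA\U$ be an elliptical random vector in $\R^d$ whose radius has distribution function $F$ in the Gumbel max-domain of attraction. We give a saddle-point formula for $P=\pk{\norm{\X}>u}$ and study its relative error as $P\to0$, with $d$ and $A$ allowed to vary. For bounded $d$ the error tends to zero for every such $F$, which contains the tail formula of Hashorva (2010). If $1-F(x)\sim e^{-\psi(\ln x)}$ with a convex von Mises exponent $\psi$, then it tends to zero uniformly over all dimensions and all matrices if and only if $\psi$ satisfies an explicit local quadratic condition. For a class of radial laws that may depend on $d$, including the Gaussian and exponential power models, we obtain the tail and the density with relative error $O(1/\sqrt{\ln(1/P)})$, uniformly in $d$ and $A$. For our tail formula this rate is optimal. In both regular settings the maximum norm in a sample of size $n$ has a Gumbel limit, with no relation between $n$, $d$ and $A$.

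\medskip
\noindent{\it Key words and phrases: Elliptical distribution; High dimension; Gumbel max-domain of attraction; Saddle-point approximation; Kotz Type distribution; Density convergence.}

\section{Introduction}
Let $\X=RA\U$, where $\U$ is uniformly distributed on the unit sphere of $\R^d$, $d\ge2$, the radius $R>0$ is independent of $\U$, and $A\ne0$ is a $d\times d$ matrix. Denote by $F$ the distribution function of $R$, by $x_F$ its upper endpoint, and by $\lambda_1\ge\dots\ge\lambda_d\ge0$ the eigenvalues of $AA^\top$. Suppose that $F\in MDA(\Lambda,w)$, that is, $\oF=1-F$ satisfies $\oF(u+x/w(u))/\oF(u)\to e^{-x}$ for all $x\in\R$ as $u\uparrow x_F$. If $\lambda_1=1$ has multiplicity $m$, then the main theorem of Hashorva (2010) states that
\begin{equation}\label{old}
\pk{\norm{\X}>u}\sim C_*\frac{\Gamma(d/2)}{\Gamma(m/2)}\Bigl(\frac{2}{uw(u)}\Bigr)^{(d-m)/2}\oF(u),\qquad C_*:=\prod_{j>m}(1-\lambda_j)^{-1/2},
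\end{equation}
as $u\uparrow x_F$, where $\norm\cdot$ is the Euclidean norm. For the Gaussian case see H\"usler et al.\ (2002).

Later work extends \eqref{old} to general random contractions (Hashorva et al.\ (2010)), Dirichlet vectors (Hashorva (2015)) and smooth homogeneous functions (Hashorva et al.\ (2015)). Demichel et al.\ (2015) describe the conditional law of $\X$ given a large norm, and Ievlev (2026) treats homogeneous functionals with stratified sets of dominating points. In these results the dimension and the matrix are fixed. Katsevich and Katsevich (2025) allow the dimension to grow, for general densities and rare sets with one non-degenerate dominating point. Generically their expansion requires $d^2$ to be small compared with the large parameter. Formula \eqref{old} meets the same barrier: it is wrong by a constant factor already for $d^2\asymp uw(u)$, see Example 1 below.

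Our aim is to remove every restriction on $d$ and $A$. We show that
\begin{equation}\label{new}
\pk{\norm{\X}>u}\sim \Pi\,J\,\oF(r).
\end{equation}
Here $r$ is a saddle point, $\Pi$ is an explicit product, and $J$ reduces to a one-dimensional integral which always lies within constant factors of an elementary expression. The only asymptotic requirement is that the probability tends to zero. No spectral gap is needed, and $d$ may be arbitrarily large compared with $u$.

For bounded $d$, Theorem \ref{T1} proves \eqref{new} for every $F\in MDA(\Lambda,w)$. For unbounded $d$ we assume that a smooth version of $xw(x)$ is eventually non-decreasing, and we find the necessary and sufficient condition for \eqref{new} to hold uniformly. This condition excludes only oscillating tails, and all Gumbel examples of Hashorva (2010) satisfy it. Theorem \ref{T2} treats a class of Kotz-like radial laws which may depend on $d$, and gives a non-asymptotic error bound.

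Some ingredients are classical. Our saddle-point equation is the one used for ratios of Gaussian quadratic forms by Daniels (1956) and Lieberman (1994). Butler and Paolella (2008) show, in fixed dimension, that the usual saddle-point approximation for such ratios is off in the far tail by a constant given by a weighted chi-squared density. Our factor $J$ makes a correction of this kind in all dimensions at once. A similar equation governs the logarithmic asymptotics of rank-one spherical integrals (Guionnet and Ma\"{\i}da (2005)). Our regularity condition is a variant of the one in Balkema et al.\ (1993).

Section 2 fixes the notation and defines the saddle point. Section 3 contains the results and three examples, and Section 4 the proofs.

\section{Preliminaries}
We write $\oH(u):=\pk{\norm\X>u}$, $H:=1-\oH$ and $S:=\norm{A\U}$. If $F$ has a density $f$, then $\norm\X=RS$ has the density $h(u):=\E{f(u/S)/S}$. Throughout, $Z_0,Z_1,\dots$ are independent standard Gaussian variables and $\ell(x):=x-\ln(1+x)$ for $x>-1$. The positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, never depend on $d$, $A$ or $u$.

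By Balkema and de Haan (1972), every $F\in MDA(\Lambda,w)$ is tail equivalent to a twice differentiable distribution function satisfying the von Mises condition. On the logarithmic scale this means that there are $r_0\in(0,x_F)$ and a twice differentiable $\psi$ on $[\ln r_0,\ln x_F)$ with $\psi'>0$ such that
\begin{equation}\label{vM}
\oF(e^s)\sim e^{-\psi(s)},\qquad \psi'(s)\to\infty,\qquad \psi''(s)/\psi'(s)^2\to0,\qquad s\uparrow\ln x_F .
\end{equation}
We call $\psi$ a von Mises exponent of $F$. It satisfies $\psi'(\ln x)\sim xw(x)$.

Given a function $\psi$ and $r>0$, put
\[
v:=\psi'(\ln r),\qquad \beta:=\psi''(\ln r),\qquad \rho(z):=\psi(\ln r+z)-\psi(\ln r)-vz,
\]
with $\rho(z):=\infty$ if $re^z\ge x_F$. If $v\ge0$, there is a unique $t>v\lambda_1$ for which the numbers
\begin{equation}\label{q}
q_j:=\frac{\lambda_j}{t-v\lambda_j},\qquad j=1,\dots,d,
\end{equation}
sum to one. We call $r$ a {\it saddle point} for the level $u$ if
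\begin{equation}\label{saddle}
u=u(r):=r\sqrt{t/(v+d)} .
\end{equation}
Clearly $v+1\le t/\lambda_1\le v+d$. Implicit differentiation gives $\partial_v\ln t=(v+1/\sum_jq_j^2)^{-1}\ge(v+d)^{-1}$. Hence $u(r)$ is strictly increasing when $\psi$ is convex. For given $v$ every probability vector $\q$ occurs in \eqref{q}: take $\lambda_j=q_j/(1+vq_j)$ and $t=1$.

Next, set
\[
\theta:=\frac{d}{v+d},\qquad b_1:=\frac{\theta v}{2},\qquad b_2:=\frac{\theta^2\beta}{4},\qquad b:=b_1+b_2,\qquad V:=d\sum_{j=1}^dq_jU_j^2 .
\]
The two factors in \eqref{new} are
\begin{equation}\label{PiJ}
\Pi:=\theta^{d/2}\prod_{j=1}^d(1+vq_j)^{1/2},\qquad J=J(\q,b):=\E{e^{-b\,\ell(1/V-1)}} .
\end{equation}
They depend on $F$ only through the two numbers $v$ and $\beta$. The numbers $\theta(1+vq_j)$ have mean one, so $e^{-v/2}\le\theta^{d/2}\le\Pi\le1$. Finally, let
\[
a_j:=q_j-\frac1d,\qquad \sigma^2:=\frac1b+2\norm\va^2,\qquad J_0:=\frac{1}{\sqrt b\,\sigma}=\frac{1}{\sqrt{1+2b\norm\va^2}},\qquad g_k:=\frac{(k/(2e))^{k/2}}{\Gamma(k/2)} .
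\]
Since $\norm\va\le1$, we have $J_0\ge(1+2b)^{-1/2}$.

\section{Main Results}
We first explain how $J$ is evaluated.

\begin{sat}\label{P}
Let $\q$ be a probability vector in $\R^d$, and let $1/M\le b\le Md^2$ for a fixed $M\ge1$. The following hold with constants depending only on $M$.

a) $J\asymp J_0$.

b) $\displaystyle J=\frac{1+O(b^{-1/2}+d^{-1/2})}{\sqrt{2\pi b}}\int_\R e^{-x^2/(2b)}\prod_{j=1}^d(1-2ia_jx)^{-1/2}\,dx$.

c) If $b=d/2$, then $J=g_{\q}(1)/g_d$, where $g_{\q}$ is the density of $\sum_jq_jZ_j^2$.

d) If $b,d\to\infty$ and $\max_j|a_j|=o(\sigma)$, then $J\sim J_0$.
\end{sat}

In the theorems below $b\to\infty$ if $d\to\infty$, so that b) applies. If $d$ is bounded, then $b-d/2\to0$, and c) applies asymptotically because $J$ is continuous in $(\q,b)$.

\subsection{Asymptotics in the Gumbel Model}
In this subsection $F$ is fixed. We call a sequence of triples $(d,A,u)$ {\it rare} if $0<\oH(u)\to0$, and we suppress its index. A limit that holds along all rare sequences is thus uniform in $d$ and $A$.

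\begin{theo}\label{T1}
Let $F\in MDA(\Lambda,w)$ with $F(0)=0$, and let $\psi$ be a von Mises exponent of $F$. Along every rare sequence a saddle point $r\in[r_0,x_F)$ eventually exists, and any choice of saddle points satisfies $r\to x_F$.

a) Along every rare sequence with bounded $d$,
\begin{equation}\label{main}
\pk{\norm\X>u}=(1+o(1))\,\Pi\,J\,\oF(r).
\end{equation}

b) Suppose that $\psi$ is convex, so that the saddle point is unique. Then \eqref{main} holds along every rare sequence, with no restriction on $d$ or $A$, if and only if
\begin{equation}\label{C}
\lim_{r\uparrow x_F}\Bigl[\rho\Bigl(\frac{y}{\sqrt{v+\beta}}\Bigr)-\frac{\beta y^2}{2(v+\beta)}\Bigr]=0\qquad\text{for all }y\in\R .
\end{equation}

c) In case a), and in case b) under \eqref{C}, we have locally uniformly in $y\in\R$
\begin{equation}\label{shift}
\oH(ue^{y/v})\sim e^{-y}\,\oH(u).
\end{equation}
If in addition $F$ has a density $f$ such that $xf(x)$ is bounded and $f\sim w\oF$ at $x_F$, then also
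\begin{equation}\label{dens}
h(ue^{y/v})\sim e^{-y}\,\frac vu\,\oH(u).
\end{equation}
\end{theo}

When the top eigenvalue dominates, \eqref{main} has a closed form in every dimension.

\begin{korr}\label{K1}
Consider a rare sequence as in Theorem \ref{T1}\,a), or as in b) under \eqref{C}. Suppose that $\lambda_1=1$ has fixed multiplicity $m$ and that $\sum_{j>m}\lambda_j/(1-\lambda_j)=o(v)$. Then
\begin{equation}\label{closed}
\pk{\norm\X>u}\sim C_*\frac{\Gamma(d/2)}{\Gamma(m/2)}\Bigl(\frac{2e}{v+d}\Bigr)^{d/2}\Bigl(\frac{v}{2e}\Bigr)^{m/2}\sqrt{\frac{d}{2b}}\;\oF(r).
\end{equation}
For fixed $d$ and $A$ this is \eqref{old}.
\end{korr}

\begin{remark}
1. For a convex and three times differentiable $\psi$, condition \eqref{C} holds as soon as $\psi'''/(\psi'+\psi'')^{3/2}$ has a limit in $[-\infty,\infty]$. Indeed, $g:=(\psi'+\psi'')^{-1/2}$ tends to zero, and $g'$ then has a limit. A non-zero limit is impossible if $x_F=\infty$. If $x_F<\infty$ it would give $\psi'(s)=O(1/(\ln x_F-s))$, contrary to \eqref{vM}. So $g'\to0$, whence $g(s+yg(s))\sim g(s)$ locally uniformly in $y$. On this range $\psi'$ changes by $O(1/g)$, so $\psi''$ changes by $o(g^{-2})$, and Taylor's formula gives \eqref{C}.

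2. In particular, \eqref{main} holds in all dimensions for the Kotz Type III tails $\oF(x)\sim cx^Ne^{-\delta x^\tau}$, for $\oF(x)\sim ce^{-\delta(\ln x)^\tau}$ with $\tau>1$, and for $\oF(x)\sim ce^{-\delta/(1-x)}$ as $x\uparrow1$. On the other hand, $\oF(x)=\exp(-x-\sin\sqrt x)$ has the eventually convex exponent $\psi(s)=e^s+\sin(e^{s/2})$, which violates \eqref{C}.

3. Hashorva (2010) states the density relation without an assumption on $f$. Since $h=f$ when $A$ is the identity, the condition $f\sim w\oF$ cannot be omitted in c).
\end{remark}

\noindent{\bf Example 1.} (Breakdown of \eqref{old}) Let $\oF(x)=e^{-x^\tau}$ with $\tau>0$, and let $A$ be an orthogonal projection of fixed rank $m$. Then $v=\tau r^\tau$ and $t=v+m$, so that
\[
uw(u)=\tau u^\tau=ve^{-\tau L/2},\qquad L:=\ln\frac{v+d}{v+m}.
\]
Let $u\to\infty$ with $d^2/(uw(u))\to\omega\in[0,\infty)$. Then $2b\sim d$ and $vL=d-m-\omega/2+o(1)$. The logarithm of the ratio of \eqref{closed} to the right-hand side of \eqref{old} equals
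\[
\frac{d-m}{2}-\frac d2\ln\Bigl(1+\frac dv\Bigr)-\frac{\tau(d-m)L}{4}-\frac v\tau\bigl(1-e^{-\tau L/2}\bigr)+o(1)\ \longrightarrow\ -\frac{(\tau+2)\,\omega}{8}.
\]
Thus \eqref{old} fails whenever $\omega>0$, while \eqref{closed} holds for all $d$.

\medskip
\noindent{\bf Example 2.} (A critical window) Keep this $F$, and let $\lambda_1=1$ and $\lambda_2=\dots=\lambda_d=\lambda\in(0,1)$. Equation \eqref{q} becomes $(1-q_1)(v(1-\lambda)+1/q_1)=(d-1)\lambda$. Let $d\to\infty$, and choose the level so that $v(1-\lambda)=\lambda(d+x\sqrt d)$ with $x$ fixed. Then
\[
\sqrt d\,q_1\to z:=\frac{x+\sqrt{x^2+4/\lambda}}{2},\qquad \frac bd\to b_*:=\frac\lambda2+\frac{\tau\lambda(1-\lambda)}{4}.
\]
Since $V-1=\frac{da_1}{d-1}(dU_1^2-1)$, we obtain $J\to\E{\exp(-b_*z^2(Z_1^2-1)^2/2)}$. The limit of $J/J_0$ tends to $1$ as $x\to-\infty$ and to $\sqrt{2/e}$ as $x\to\infty$. So $J$ cannot be replaced by $J_0$ in \eqref{main}.

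\subsection{Radial Laws Depending on the Dimension}
For Gaussian vectors $F$ itself changes with $d$, so Theorem \ref{T1} does not cover them in growing dimension. For $M\ge1$ let $\mathcal K(M,d)$ be the class of distributions with a density
\[
f(x)=x^{N-1}e^{-\gamma(\ln x)},\qquad x>0,
\]
where $1\le N\le Md$ and $\gamma\in C^3(\R)$ satisfies
\[
0<\gamma'/M\le\gamma''\le M\gamma',\qquad |\gamma'''|\le M\gamma'.
\]
For $M\ge\max(\tau^2,1/\tau)$ the class contains the Kotz laws $f(x)\propto x^{N-1}e^{-\delta x^\tau}$ with $1\le N\le Md$. The Gaussian case is $N=d$, $\tau=2$. For this class we form the quantities of Section 2 from
\[
\psi(s):=\gamma(s)-Ns,\qquad\text{so that}\qquad rf(r)=e^{-\psi(\ln r)} .
\]

\begin{theo}\label{T2}
There are $C,p_0>0$, depending only on $M$, with the following property. Let $d\ge2$, $A\ne0$ and $F\in\mathcal K(M,d)$, and let $u$ satisfy $P:=\pk{\norm\X>u}\le p_0$. Then there is a unique saddle point $r$ with $v>0$, and
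\begin{equation}\label{rate}
\Bigl|\frac{vP}{\Pi J\,rf(r)}-1\Bigr|+\Bigl|\frac{u\,h(u)}{\Pi J\,rf(r)}-1\Bigr|\le\frac{C}{\sqrt{\ln(1/P)}} .
\end{equation}
Moreover, \eqref{shift} and \eqref{dens} hold along any sequence of such $(d,A,F,u)$ with $P\to0$.
\end{theo}

\noindent{\bf Example 3.} (Gaussian vectors and optimality of the rate) Here $r^2=v+d$, $t=u^2$, $b=d/2$ and $rf(r)=2g_d\theta^{-d/2}e^{-v/2}$. With $Q:=\sum_jq_jZ_j^2$, exponential tilting gives
\[
P=\prod_j(1+vq_j)^{1/2}\,\E{e^{-vQ/2};\,Q>1}.
\]
Hence, by Proposition \ref{P}\,c),
\[
\frac{vP}{\Pi J\,rf(r)}=\int_0^\infty e^{-y}\,\frac{g_{\q}(1+2y/v)}{g_{\q}(1)}\,dy,\qquad P\le\exp\Bigl(-\frac12\sum_j\ell(vq_j)\Bigr).
\]
Take $v=d^{3/4}$, $q_1=\omega/\sqrt d$ and $q_2=\dots=q_d$, and let $d\to\infty$. Then $\ln(1/P)\ge c\sqrt d$. By Fourier inversion, the density of $\sqrt d(Q-1)$ and its derivative converge uniformly to $g$ and $g'$, where $g$ is the density of $\sqrt2Z_0+\omega(Z_1^2-1)$. The above ratio is therefore $1+(2g'(0)/g(0)+o(1))d^{-1/4}$. If $\varphi$ is the density of $\sqrt2Z_0$, then Taylor's formula gives $g'(0)=-\frac43\varphi^{(4)}(0)\omega^3+O(\omega^5)$, which is non-zero for small $\omega>0$. So the rate in \eqref{rate} cannot be improved.

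\begin{korr}\label{K2}
Let $d_n\ge2$ and $A_n\in\R^{d_n\times d_n}\setminus\{0\}$ be arbitrary. Let $\X^{(1)},\dots,\X^{(n)}$ be independent elliptical vectors with matrix $A_n$ and radial law $F_n$. Suppose that either

(i) $F_n=F\in MDA(\Lambda,w)$ has a convex von Mises exponent satisfying \eqref{C}, or

(ii) $F_n\in\mathcal K(M,d_n)$ with $M$ fixed.

\noindent Let $u_n$ be the $(1-1/n)$-quantile of $\norm{\X^{(1)}}$, and let $v_n$ be the value of $v$ at its saddle point. Then
\[
\frac{v_n}{u_n}\Bigl(\max_{1\le j\le n}\norm{\X^{(j)}}-u_n\Bigr)
\]
converges in distribution to $\Lambda(x)=\exp(-e^{-x})$. The densities converge locally uniformly in case (ii), and in case (i) under the density assumption of Theorem \ref{T1}\,c).
\end{korr}

\section{Related Results and Proofs}
An exact change of variables on the sphere reduces the problem to the behaviour of $V$ near its mean $1$. We then bound the concentration of $V$ there uniformly in $d$ and $\q$. Put
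\begin{equation}\label{B}
W:=\frac1V-1,\qquad \zeta:=\frac12\ln(1+\theta W),\qquad B:=b_1\int_0^W\frac{x\,dx}{(1+x)(1+\theta x)}\ge0 .
\end{equation}

\begin{lem}\label{L1}
If $u=u(r)$, then for every measurable $\phi\ge0$
\begin{equation}\label{id}
\E{\phi(u/S)}=\Pi\,\E{\phi(re^\zeta)(\theta+(1-\theta)V)^{-d/2}}=\Pi\,\E{\phi(re^\zeta)e^{v\zeta-B}} .
\end{equation}
\end{lem}
\noindent{\bf Proof:} We may take $S^2=\sum_j\lambda_jU_j^2$. For an invertible matrix $T$ and $g\ge0$,
\[
\E{g(\U)}=|\det T|\;\E{g(T\U/\norm{T\U})\,\norm{T\U}^{-d}} .
\]
This is the angular Gaussian formula (see Tyler (1987)). It follows by substituting $x=Ty$ in $\int g(x/\norm x)e^{-\norm x}dx$ and passing to polar coordinates. Take $T$ diagonal with $T_{jj}^2=\theta(1+vq_j)$. Then $\det T=\Pi$ and $\norm{T\U}^2=\theta+(1-\theta)V=Ve^{2\zeta}$. As $\lambda_j(1+vq_j)=tq_j$, we also have $\sum_j\lambda_j(T\U)_j^2=(u/r)^2V$. This gives the first equality. The second holds because \eqref{B} integrates to $B=(v+d)\zeta+\frac d2\ln V$. \QED

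We realise $\U$ as the direction of $(Z_1,\dots,Z_d)$. Then $G:=d^{-1}\sum_{j=1}^dZ_j^2$ is independent of $V$, and
\[
Y:=\sum_{j=1}^da_jZ_j^2=G(V-1).
\]
Define $K(\eta):=\E{e^{-b(Y-\eta)^2/2}}$. In the next two lemmas $0<b\le Md^2$, and constants may depend on $M$.

\begin{lem}\label{L2}
There is an absolute constant $c_0>0$ such that for $|\eta|\le c_0\sigma$
\[
K(\eta)\le CJ_0,\qquad |K'(\eta)|\le CJ_0/\sigma .
\]
Furthermore $K(0)\ge cJ_0$ and $\pk{Y\ge0}\ge c$, with $c$ absolute.
\end{lem}
\noindent{\bf Proof:} The density of $Y+Z_0/\sqrt b$ is $\sqrt{b/(2\pi)}\,K$. Since $\sum_ja_j=0$, Fourier inversion gives
\begin{equation}\label{inv}
K(\eta)=\frac{1}{i\sqrt{2\pi b}}\int_{-i\infty}^{i\infty}\Phi(z)e^{-\eta z}dz,\qquad \Phi(z):=e^{z^2/(2b)}\prod_{j=1}^d\chi(a_jz),\qquad \chi(z):=\frac{e^{-z}}{\sqrt{1-2z}} .
\end{equation}
The function $\Phi$ is analytic off the real axis and near $0$, and it has Gaussian decay in vertical strips. So we may replace the upper half of the contour by the segment from $0$ to $z_*:=c_1de^{i\pi/3}$, followed by the vertical half-line above $z_*$. The lower half is replaced by the mirror image. Here $c_1$ is a small absolute constant.

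Let $z$ lie on the segment, and put $x_j:=|a_jz|$ and $x_0:=|z|/\sqrt b$. If $a_j\ge0$, then
\[
-4\ln|\chi(a_jz)|=2x_j+\ln(1-2x_j+4x_j^2)=\int_0^{x_j}\frac{4x+8x^2}{1-2x+4x^2}\,dx\ge c\min(x_j,x_j^2).
\]
If $a_j<0$, then $x_j\le c_1$ because $a_j\ge-1/d$. Hence $\ln|\chi(a_jz)|=-x_j^2/2+O(x_j^3)\le-x_j^2/4$. Also $|e^{z^2/(2b)}|=e^{-x_0^2/4}$. For $x=(x_0,\dots,x_d)$ we have $\sum_j\min(x_j,x_j^2)\ge\min(\norm x,\norm x^2)$ and $\norm x\ge\sigma|z|/\sqrt2$. Therefore
\begin{equation}\label{ray}
|\Phi(z)|\le Ce^{-2c_0\sigma|z|}
\end{equation}
on the segment, with $c_0$ absolute. On the half-line each $|\chi(a_jz)|$ is non-increasing, so $|\Phi(z_*+iy)|\le|\Phi(z_*)|e^{-y^2/(2b)}$ for $y\ge0$. As $\sqrt b\le Cd$, we obtain for $k=0,1$ and $|\eta|\le c_0\sigma$
\[
\int|z|^k|\Phi(z)e^{-\eta z}|\,|dz|\le C\sigma^{-k-1}+Cd^{k+1}e^{-c\sigma d}\le C\sigma^{-k-1}.
\]
This proves both upper bounds.

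The lower bounds are trivial for $\va=0$. Otherwise $Y_*:=Y/\norm\va$ has mean $0$, variance $2$ and fourth moment at most $60$. H\"older's inequality gives $\E{Y_*^+}=\E{Y_*^-}\ge c$. Consequently there are absolute constants $c',C'>0$ such that $Y_*$ falls in each of $[c',C']$ and $[-C',-c']$ with probability at least $c$. In particular $\pk{Y\ge0}\ge c$.

Being a linear combination of independent Gamma variables, $Y_*$ is self-decomposable, and every self-decomposable law is unimodal (Yamazato (1978)). So the density of $Y_*$ is at least $c$ on $[-c',c']$. Hence
\[
K(0)\ge e^{-1/2}\pk{|Y|\le b^{-1/2}}\ge c\min\bigl(1,1/(\sqrt b\norm\va)\bigr)\ge cJ_0 .
\]
\QED

\begin{lem}\label{L3}
Let $|\eta|\le c_0\sigma$ and $b\eta^2\le d$, and put $\xi:=\sqrt b\,(V-1-\eta)$. Then
\begin{gather}
\E{(1+\xi^2)^{-1}}\le CJ_0,\label{anti}\\
|\E{e^{-\xi^2/2}}-K(0)|\le CJ_0\Bigl(\frac{1+\sqrt b|\eta|}{\sqrt d}+\frac{|\eta|}{\sigma}\Bigr).\label{comp}
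\end{gather}
\end{lem}
\noindent{\bf Proof:} Put $\xi':=\sqrt b(Y-\eta)$, so that $\xi'-\xi=(G-1)(\xi+\sqrt b\eta)$. We have $\E{(G-1)^2}=2/d$ and $\E{(G-1)^4}\le C/d^2$. The event $|G-1|\le2/\sqrt d$ is independent of $\xi$ and has probability at least $1/2$. For $k\ge1$, Lemma \ref{L2} with $b/k^2$ in place of $b$ therefore gives
\[
\pk{|\xi|\le k}\le2\pk{|\xi'|\le5k}\le C(1+2b\norm\va^2/k^2)^{-1/2}\le CkJ_0 .
\]
Summation over dyadic $k$ yields \eqref{anti}.

Let $\delta:=(1+\sqrt b|\eta|)/\sqrt d\le2$. We bound the conditional mean of $|e^{-\xi'^2/2}-e^{-\xi^2/2}|$ given $\xi$. For $|\xi|\le1$ it is at most $C\delta$. For $|\xi|>1$, the event $|\xi'-\xi|\le|\xi|/2$ contributes at most $C\delta\xi^2e^{-\xi^2/8}$ by the mean value theorem. Its complement has conditional probability at most $Cd^{-2}+C\delta^4\xi^{-4}$. Thus the conditional mean is at most $C\delta(1+\xi^2)^{-1}+Cd^{-2}$. Since $J_0\ge c/d$, \eqref{anti} gives $|\E{e^{-\xi^2/2}}-K(\eta)|\le C\delta J_0$. The bound on $K'$ completes the proof. \QED

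\begin{lem}\label{L4}
If $u=u(r)$, then $\oH(u)\ge c\,\Pi\,e^{-Cv\norm\va}\,\oF(r)$ with absolute constants.
\end{lem}
\noindent{\bf Proof:} We have $\oH(u)\ge\oF(r)\pk{u/S\le r}$. By \eqref{id} and $(1-\theta)d/2=b_1$, the last probability is at least $\Pi\,\E{e^{-b_1(V-1)};V\ge1}$. Now $\pk{V\ge1}=\pk{Y\ge0}\ge c$ and $\E{(V-1)^+}=\E{Y^+}\le\sqrt2\norm\va$. The claim follows from Jensen's inequality, applied conditionally on $V\ge1$. \QED

\noindent\textsc{Proof of Proposition} \ref{P} Let $\xi:=\sqrt b(V-1)$. If $|V-1|\le1/2$, then $b\ell(W)=\xi^2/2+O(|\xi|^3/\sqrt b)$ and $b\ell(W)\ge c\xi^2$. Otherwise both $b\ell(W)$ and $\xi^2$ exceed $cb$. Since $e^{-cb}\le Cb^{-1/2}J_0$, Lemma \ref{L3} gives
\begin{equation}\label{JK}
|J-\E{e^{-\xi^2/2}}|\le Cb^{-1/2}J_0,\qquad |J-K(0)|\le C(b^{-1/2}+d^{-1/2})J_0 .
\end{equation}
As $K(0)\asymp J_0$, this and \eqref{inv} prove b) and the upper bound in a). They also prove the lower bound when $b$ and $d$ are both large. In the remaining case $b\le C$. Since $\E V=1$ and $\E{V^2}\le\E{(GV)^2}\le3$, the Paley--Zygmund and Markov inequalities give $\pk{1/2\le V\le24}\ge1/24$. Hence $J\ge c\ge cJ_0$.

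The density of $G$ is $g_dx^{d/2-1}e^{-d(x-1)/2}$. So the density of $GV=\sum_jq_jZ_j^2$ at $1$ is $g_d\E{e^{-d\ell(W)/2}}$, which is c).

Under the assumptions of d) we have $\Phi(ix/\sigma)\to e^{-x^2/2}$. Once $\max_ja_j^2\le\sigma^2/8$, concavity of the logarithm gives $|\Phi(ix/\sigma)|\le(1+x^2/2)^{-1}$. Dominated convergence in \eqref{inv} yields $K(0)\sim J_0$. \QED

\noindent\textsc{Proof of Theorem} \ref{T1} By Lemma \ref{L4}, $\oH(u(r))\ge ce^{-Cv}\oF(r)$. This bound is free of $d$ and $A$, and it stays away from zero on compact subsets of $[r_0,x_F)$. Hence along a rare sequence eventually $u(r_0)<u<x_F\sqrt{\lambda_1}$. The function $u(r)$ is continuous and tends to $x_F\sqrt{\lambda_1}$ as $r\uparrow x_F$. So a saddle point exists, and the same bound forces $r\to x_F$. In particular $v\to\infty$ and $\beta/v^2\to0$.

Put $\phi_0(x):=\oF(x)/\oF(r)$ and, under the density assumption, $\phi_1(x):=xf(x)/(v\oF(r))$. Apart from the necessity of \eqref{C}, all claims follow from Lemma \ref{L1} once we show that for bounded $y$
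\begin{equation}\label{goal}
\E{\phi_i(re^{\zeta+y/v})e^{v\zeta-B}}\sim e^{-y}J,\qquad i=0,1 .
\end{equation}
Passing to subsequences, we may assume that $d$ is constant or that $d\to\infty$.

{\it Step 1: constant $d$.} We may also assume that $\q$ and $y$ converge. By \eqref{vM}, $\phi_i(re^{x/v})\to e^{-x}$ locally uniformly in $x$. Given $\ve>0$, eventually $|\psi''|\le\ve\psi'^2$ to the right of $\ln r$. For $x\ge0$ with $re^{x/v}<x_F$, the increment $\Delta:=\psi(\ln r+x/v)-\psi(\ln r)$ then satisfies
\[
\Delta\ge\ve^{-1}\ln(1+\ve x),\qquad \psi'(\ln r+x/v)\le ve^{\ve\Delta}.
\]
Taking $\ve$ small, we see that $(1+x)^{d/2}\phi_i(re^{x/v})$ is uniformly bounded on $x\ge0$. Moreover $v\zeta\ge\frac v2\ln(1-\theta)\ge-d/2$, and
\[
e^{v\zeta-B}=\Bigl(1+\frac vd(1-e^{-2\zeta})\Bigr)^{d/2}\le(1+2v\zeta^+/d)^{d/2}.
\]
So the integrand in \eqref{goal} is uniformly bounded. Almost surely $V$ converges to a positive limit and $v\zeta-dW/2\to0$. The integrand is therefore $e^{-y-d\ell(W)/2}+o(1)$. Since $b\to d/2$, bounded convergence gives \eqref{goal}.

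{\it Step 2: $d\to\infty$, with $\psi$ convex and \eqref{C}.} Now $b\ge b_1\to\infty$, and eventually $b\le d^2$. Extend $\psi$ to the left of $\ln r_0$ by its tangent, and set $\nu:=v+\beta$. By convexity $\rho\ge0$, and \eqref{C} holds locally uniformly in $y$. We claim that for each fixed $k$
\begin{equation}\label{phi}
\phi_i(re^z)\le Ce^{-vz-\rho(z)/2}\quad(z\in\R),\qquad \phi_i(re^z)\sim e^{-vz-\beta z^2/2}\quad(|z|\le k/\sqrt\nu).
\end{equation}
For $i=0$ this follows from \eqref{vM} and \eqref{C}, because $\oF(e^s)e^{\psi(s)}$ is bounded. For $i=1$ there is the additional factor $\psi'(\ln r+z)/v=1+\rho'(z)/v$. On $|z|\le k/\sqrt\nu$, convexity and \eqref{C} give $\rho'=O(\sqrt\nu)=o(v)$, so the factor tends to one. Where the factor exceeds $2$ we have $(\ln\psi')'\le\psi'/4\le\rho'/2$, so it is always at most $2e^{\rho(z)/2}$. This proves \eqref{phi}.

Let $\xi:=\sqrt b(V-1)$. Uniformly on $|\xi|\le k$,
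\[
B=\frac{b_1\xi^2}{2b}+o(1),\qquad \zeta=-\frac{\theta\xi}{2\sqrt b}(1+o(1)).
\]
We have $\theta^2\nu\le4b$ and $y/v=o(\nu^{-1/2})$. Hence, by \eqref{phi}, the integrand in \eqref{goal} equals $(1+o(1))e^{-y-\xi^2/2}$ on $|\xi|\le k$.

To control the rest put $\mu:=\min(|\xi|,\sqrt b)$. From \eqref{B}, $B\ge cb_1\mu^2/b$ and $|\zeta|\ge c\theta\mu/\sqrt b$. If $b_1\ge b_2$, then $B\ge c\mu^2$. If $b_1<b_2$, then $\beta\ge2v$, so \eqref{C} gives $\rho(\pm\beta^{-1/2})\ge1/3$ eventually. By convexity $\rho(z)\ge(\sqrt\beta|z|-1)/3$ for all $z$. As $\theta\sqrt\beta\ge\sqrt b$ in this case, we get $\rho(\zeta+y/v)\ge c\mu-C$.

In both cases the integrand is at most $Ce^{-c\mu}$. By \eqref{anti}, its integral over $|\xi|>k$ is at most $Ce^{-ck}J_0+Ce^{-c\sqrt b}$, and the same bound holds for $e^{-\xi^2/2}$. Since $e^{-c\sqrt b}=o(J_0)$ and $k$ is arbitrary, the left-hand side of \eqref{goal} is $e^{-y}\E{e^{-\xi^2/2}}+o(J_0)$. Now \eqref{goal} follows from \eqref{JK} and $J\asymp J_0$.

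{\it Step 3: necessity of \eqref{C}.} Suppose that $\psi$ is convex, extended as above, and that \eqref{main} holds along all rare sequences. Take any sequence $r\to x_F$. The functions $y\mapsto e^{-\rho(y/\sqrt\nu)}$ take values in $[0,1]$ and are monotone on each half-line. By Helly's theorem, along a subsequence they converge pointwise to some $\Theta$, and $\beta/\nu\to\beta_0\in[0,1]$. We must show that $\Theta(y)=e^{-\beta_0y^2/2}$.

Fix $\tau\ge0$. Choose $d:=\lceil\nu^2\rceil$, $l:=\lceil\sqrt\nu\rceil$ and
\[
a_1:=2\tau/\sqrt\nu,\qquad a_2=\dots=a_{l+1}:=\sqrt{2/(l\nu)},
\]
and let the remaining $a_j$ be equal, with $\sum_ja_j=0$. The positive $a_j$ have sum $o(1)$, so $q_j=1/d+a_j$ eventually defines a probability vector. Choose $A$ producing this $\q$ up to order, and let $u=u(r)$. By Lemmas \ref{L1} and \ref{L4}, $0<\oH(u)\le C\oF(r)$, so the sequence is rare.

We have $\theta\to1$, and by the central limit theorem $\sqrt\nu(V-1)/2$ converges in distribution to $T:=Z_0+\tau(Z_1^2-1)$. Consequently, jointly in distribution,
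\[
\sqrt\nu\,\zeta\to-T,\qquad B\to(1-\beta_0)T^2,\qquad b\ell(W)\to(1-\beta_0)T^2+\beta_0T^2/2 .
\]
The variable $T$ has a density, and $\Theta$ has at most countably many jumps. So \eqref{id} and \eqref{vM} give
\[
\frac{\oH(u)}{\Pi\,\oF(r)}\to\E{e^{-(1-\beta_0)T^2}\Theta(-T)} .
\]
Comparing with the limit of $J$, we obtain from \eqref{main} that for all $\tau\ge0$
\[
\E{\Delta(Z_0+\tau(Z_1^2-1))}=0,\qquad \Delta(y):=e^{-(1-\beta_0)y^2}\bigl(\Theta(-y)-e^{-\beta_0y^2/2}\bigr).
\]
The function $\Delta_*(x):=\E{\Delta(x+Z_0)}$ extends to an entire function, and it is bounded on $\R$ together with each of its derivatives. Differentiating $k$ times at $\tau=0$ gives $\Delta_*^{(k)}(0)\E{(Z_1^2-1)^k}=0$. These moments are positive for $k\ne1$, since the mean is zero and all higher cumulants are positive. Thus $\Delta_*(x)=\Delta_*'(0)x$, and boundedness forces $\Delta_*=0$. Gaussian convolution is injective on bounded functions, so $\Delta=0$ almost everywhere. By monotonicity $\Theta(y)=e^{-\beta_0y^2/2}$ for all $y$. \QED

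\noindent\textsc{Proof of Corollary} \ref{K1} Since $t>v$, we have $\sum_{j>m}q_j\le v^{-1}\sum_{j>m}\lambda_j/(1-\lambda_j)\to0$. Hence $q_1\to1/m$ and $t-v\to m$. For $j>m$,
\[
\frac{1}{1+vq_j}=(1-\lambda_j)\Bigl(1+\frac{\lambda_j}{1-\lambda_j}\,\frac{t-v}{t}\Bigr),
\]
so $\Pi\sim C_*\theta^{d/2}(v/m)^{m/2}$. It remains to show that $J\sim\sqrt{d/(2b)}\,g_m/g_d$.

For constant $d$ this follows from Proposition \ref{P}\,c) and the continuity of $J$. If $d\to\infty$, then $\sum_{j>m}a_j^2\to0$, $\sigma^2\to2/m$ and $\Phi(z)\to\chi(z/m)^m$. In the contour of Lemma \ref{L2} the vertical parts contribute $O(de^{-cd})$. By \eqref{ray}, dominated convergence and Hankel's formula for $1/\Gamma$,
\[
\sqrt{\frac{b}{2\pi}}\,K(0)\to\frac{1}{2\pi i}\int e^{-z}(1-2z/m)^{-m/2}dz=g_m,
\]
where the integral runs upwards along the rays $\arg z=\pm\pi/3$. As $J\sim K(0)$ and $g_d\sim\sqrt{d/(4\pi)}$, we obtain \eqref{closed}.

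For fixed $d$ and $A$ we have $v\ln(r/u)\to(d-m)/2$. Hence $\oF(r)\sim e^{-(d-m)/2}\oF(u)$ and $v\sim uw(u)$, which gives \eqref{old}. \QED

\noindent\textsc{Proof of Theorem} \ref{T2} All constants depend only on $M$. The function $\psi$ is convex, and $\psi'$ increases from $-N$ to $\infty$. Let $r_0$ be the point where $v=0$. For $r\ge r_0$ put
\[
p:=v+N=\gamma'(\ln r),\qquad \kappa:=\min(\sqrt v,\,v\sigma).
\]
Then $\beta\asymp p$ and $1\le\theta p\le Md$. Treating $v\ge d$ and $v<d$ separately, we get $b\asymp\theta p$. In particular $c\le b\le Cd$ and $\sigma\le C$. Since $\rho''(z)=\beta e^{O(|z|)}$,
\begin{equation}\label{rho}
\rho(z)=\frac{\beta z^2}{2}(1+O(|z|))\ \ (|z|\le1),\qquad \rho(z)\ge cp\min(z^2,|z|),\qquad \int_\R e^{-\rho(z)}dz\le\frac{C}{\sqrt p}.
\end{equation}
We also have
\begin{equation}\label{lip}
|\rho'(z)|e^{-\rho(z)}\le C\sqrt p,\qquad z\in\R .
\end{equation}
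This follows from \eqref{rho}, because $|\rho'(z)|\le Cp|z|$ for $|z|\le1$ and $|\rho'(z)|\le p$ for $z<-1$, while for $z>1$ integration of $\rho''\le M(\rho'+p)$ gives $\rho'(z)\le M(\rho(z)+pz)\le C\rho(z)$.

{\it Step 1: rarity forces $\kappa$ to be large.} We show that for all $r\ge r_0$
\begin{equation}\label{kap}
\ln\bigl(1/\oH(u(r))\bigr)\le C(1+\kappa^2)
\end{equation}
by bounding the three factors in Lemma \ref{L4}. First, $v\norm\va\le\min(v,v\sigma)\le1+\kappa^2$.

Second, $\ln(1/\Pi)\le v/2$ always. If $v\ge d$, then $v^2\sigma^2\ge v^2/b\ge cv$. If $v<d$, then $\theta va_j\ge-1/2$, so $\ln(1/\Pi)=\frac12\sum_j\ell(\theta va_j)\le v^2\norm\va^2$. In both cases $\ln(1/\Pi)\le C\kappa^2$.

Third, \eqref{rho} at $r_0$ gives $e^{-\psi(\ln r_0)}\ge c\sqrt N$, because $e^{-\psi}$ integrates to one. Further,
\[
\psi(\ln r)-\psi(\ln r_0)\le M\int_0^v\frac{x\,dx}{x+N}\le\frac{Mv^2}{p},
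\]
and
\[
\oF(r)\ge e^{-\psi(\ln r)}\int_0^{1/\sqrt p}e^{-vz-\rho(z)}dz\ge\frac{c}{\sqrt p}\,e^{-\psi(\ln r)-v/\sqrt p}.
\]
As $\ln(p/N)\le\ln2+2v^2/p$, we get $\ln(1/\oF(r))\le C(1+v^2/p)$. Finally $v^2/p\le\min(v,Cv^2/b)\le C\kappa^2$. This proves \eqref{kap}.

At $r_0$ we have $\kappa=0$. So for small $p_0$ the assumption $P\le p_0$ forces $u>u(r_0)$. The saddle point then exists and is unique, and $\kappa\ge c\sqrt{\ln(1/P)}$ is as large as we wish.

{\it Step 2: reduction.} Put $I(y):=\E{e^{-B-\rho(\zeta+y/v)}}$. Lemma \ref{L1} gives the identities
\begin{equation}\label{ex}
ue^{y/v}h(ue^{y/v})=\Pi\,rf(r)\,e^{-y}I(y),\qquad \oH(ue^{y/v})=\Pi\,\frac{rf(r)}{v}\int_y^\infty e^{-x}I(x)\,dx .
\end{equation}
By Fubini's theorem and \eqref{rho},
\[
\int_{\sqrt\kappa}^\infty e^{-x}I(x)\,dx\le Ce^{-\sqrt\kappa}\frac{v}{\sqrt p}\le Ce^{-\sqrt\kappa}\,v\sigma J_0\le Ce^{-\sqrt\kappa}\kappa^2J_0\le\frac{CJ_0}{\kappa}.
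\]
In view of \eqref{ex} and $J\asymp J_0$, all claims will follow from
\begin{equation}\label{I}
|I(y)-J|\le C(1+|y|)J_0/\kappa,\qquad |y|\le\sqrt\kappa .
\end{equation}

{\it Step 3: proof of \eqref{I} for $v\ge d$.} Here $\theta\le1/2$, $p\asymp v$, $b_1\asymp b\asymp\theta v$ and $b_2\le C\theta b$. Let $D:=b\ell(W)$. On the event $\theta|W|\le1/2$, \eqref{B} and \eqref{rho} give
\[
B=b_1\ell(W)(1+O(\theta|W|)),\qquad B\ge cD,\qquad \rho(\zeta)=\frac{b_2W^2}{2}(1+O(\theta|W|)).
\]
On this event $\theta W^2\le C\ell(W)$. Moreover, for all $W>-1$ we have $|W^2/2-\ell(W)|\le C|W|\ell(W)$ and $|W|\le C(1+D)/\sqrt b$. Therefore
\[
|B+\rho(\zeta)-D|\le C\theta|W|D\le Cv^{-1/2}(1+D)D .
\]
Off this event $W>1/(2\theta)$, so both $B$ and $D$ exceed $cb/\theta\ge cv$. By Proposition \ref{P}\,a), $\E{e^{-cD}}=J(\q,cb)\le CJ_0$. Also $e^{-cv}\le Cv^{-1/2}J_0$. It follows that
\[
|I(0)-J|\le Cv^{-1/2}J_0,\qquad \E{e^{-B}}\le CJ_0 .
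\]
By \eqref{lip}, $|I(y)-I(0)|\le C\sqrt p\,|y|v^{-1}\E{e^{-B}}\le C|y|v^{-1/2}J_0$. This proves \eqref{I}.

{\it Step 4: proof of \eqref{I} for $v<d$.} Here $\theta>1/2$ and $b\asymp p\ge v$. Let $1+\eta$ be the value of $V$ at which $\zeta=-y/v$. Then $|\eta|\le C|y|/v$, and so $|\eta|/\sigma\le C|y|/\kappa$. For large $\kappa$ we thus have $|\eta|\le1/4$, and Lemma \ref{L3} applies to $\xi:=\sqrt b(V-1-\eta)$.

Put $\ve:=(1+|y|)/\sqrt v\le1$. Each of $b^{-1/2}$, $|\eta|$ and $\sqrt{b_1}|\eta|$ is $O(\ve)$. On $|V-1|\le1/2$ the derivative $d\zeta/dV=-\frac\theta2(1+O(|V-1|))$ is bounded away from zero. On this event the mean value theorem, \eqref{rho} and \eqref{B} give $\rho(\zeta+y/v)\ge c\xi^2$ and
\begin{align*}
\rho(\zeta+y/v)&=\frac{b_2\xi^2}{2b}\bigl(1+O(\ve(1+|\xi|))\bigr),\\
B&=\frac{b_1}{2}\Bigl(\frac{\xi}{\sqrt b}+\eta\Bigr)^2\bigl(1+O(\ve(1+|\xi|))\bigr).
\end{align*}
The sum of these two terms is $\xi^2/2+O(\ve(1+|\xi|)^3)$. Off this event both $\rho(\zeta+y/v)$ and $\xi^2$ exceed $cb$. Hence, by \eqref{anti},
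\[
|I(y)-\E{e^{-\xi^2/2}}|\le C\ve J_0 .
\]
By \eqref{comp}, \eqref{JK} and $b\le Cd$, we also have $|\E{e^{-\xi^2/2}}-J|\le CJ_0(\ve+|\eta|/\sigma)$. These two bounds give \eqref{I}. \QED

\noindent\textsc{Proof of Corollary} \ref{K2} The law of $\norm{\X^{(1)}}$ has no atom at its upper endpoint, so $0<\oH(u_n)\le1/n$. Thus \eqref{shift} applies, by Theorem \ref{T1} or Theorem \ref{T2}. Since $\oH(u_ne^{-\ve/v_n})\ge1/n$ for every $\ve>0$, it follows that $n\oH(u_n)\to1$. Hence $n\oH(u_n(1+x/v_n))\to e^{-x}$ locally uniformly, which gives the convergence in distribution. The density of the normalised maximum at $x$ is $n(u_n/v_n)(hH^{n-1})(u_n(1+x/v_n))$. By \eqref{dens} it converges locally uniformly to $e^{-x}\Lambda(x)$. \QED

\end{document}
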